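# The Price of Zero Constraint Violation in Multi-Objective Reinforcement Learning over Arbitrary Environment Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that keep every executed policy safe have been designed one environment class at a time. We determine what this guarantee costs in an arbitrary class. Suppose that each fixed linear combination of rewards and costs can be learned without constraints with regret $\sqrt{CT}$, and that a policy with safety margin $\zeta$ is known. We show that any monotone, concave, Lipschitz utility of the objectives can then be learned with zero violation and regret $\tilde O(\sqrt{CLT}/\zeta)$, where $L$ is the metric entropy of the class. The numbers of objectives and constraints enter only logarithmically. We also give an efficient reduction that needs no model class. If the unconstrained learner switches policies $K$ times, then for a fixed number of objectives and constraints it has zero violation and regret

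$$\tilde O\Big(\zeta^{-1}\min\Big\{\sqrt{(C+\sqrt{CK})\,T},\ C^{1/3}T^{2/3}\Big\}\Big).$$

We prove lower bounds that match both rates up to logarithms. In particular, a single constraint can raise the optimal regret from $\sqrt T$ to $T^{2/3}$.

## 1 Introduction

In multi-objective reinforcement learning (MORL), a learner trades off several rewards according to a preference. In safe MORL it must also keep expected costs below given thresholds in every episode of learning. Li et al. (2026) gave sample-efficient algorithms for this problem in tabular Markov decision processes (MDPs).

Zero-violation algorithms usually build confidence bounds on the costs of all policies, and then show that these bounds shrink. This argument uses the structure of the class and must be redone for each new one. Unconstrained RL, meanwhile, is understood for many rich classes. We therefore ask:

<p align="center"><em>When does unconstrained learnability imply learnability with zero violation, and at what price?</em></p>

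There are three obstacles. First, $\sqrt T$ regret requires playing within about $1/\sqrt T$ of the constraint boundary. The cost of a policy must then be known accurately before the policy is used, and an unconstrained learner gives no such information. Second, a policy that is optimal for a Lagrangian can be far from feasible. Offsetting it with the safe policy costs constant regret per episode. Third, objectives and constraints may be numerous, and exploring for each separately is expensive.

We address the first obstacle by certifying a policy from its own samples, which is cheap if the policy rarely changes. Our algorithm `LazySafe` needs only $O(L)$ changes in any class of entropy $L$, and it handles the other two obstacles by a fixed-point argument. Our algorithm `CutSafe` runs a given learner and offsets its policies with ones certified earlier.

**Contributions.**
**(i)** In every class, learnability of the linear scalarizations implies zero-violation learnability with regret $\tilde O(\sqrt{CLT}/\zeta)$. One coefficient characterizes safe learning in each class up to a factor $\tilde O(\sqrt L)$ (Theorem 6).
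**(ii)** Any unconstrained learner can be made safe efficiently, at a price set by its number of policy switches (Theorem 7).
**(iii)** Both prices are optimal in the worst case over classes. Without a bound on entropy or on switches, $\sqrt T$ regret cannot be preserved (Theorems 8 and 9).

**Related Work.** Zero violation with $\sqrt T$ regret is known for tabular MDPs (Liu et al., 2021; Bura et al., 2022; Yu et al., 2024), also with adversarial rewards (Stradi et al., 2025; Zuo and Stradi, 2026). It is known for linear bandits (Amani et al., 2019) and for linear MDPs with one constraint (Kitamura et al., 2025). Other safe methods use calibrated dynamics models (Wendl et al., 2026), the eluder dimension (Sridharan and Yoo, 2024), or a pretrained list of policies (Ni and Kamgarpour, 2026). General reductions to scalar RL or to regression allow violations during learning (Miryoosefi et al., 2019; Pandit et al., 2026).

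`LazySafe` builds on the decision-estimation coefficient and the estimation-to-decisions method of Foster et al. (2021). Lemma 13 adapts the lower-bound arguments for that coefficient (Foster et al., 2023; Glasgow and Rakhlin, 2023; Chen et al., 2024). Our rule for mixing in the safe policy is that of Stradi et al. (2025) and Li et al. (2026). Proposition 5 is in the spirit of Blackwell (1956). Our estimator combines a tempered posterior (T. Zhang, 2006; Chen et al., 2022) with the metric median of Nemirovski and Yudin (1983). To our knowledge, the bound on its number of updates and Theorems 6–9 are new.

## 2 Preliminaries

Let $\Pi$ be a set of base policies and $\mathcal O$ a set of episode outcomes. Both are finite, and no bound below depends on their sizes. A *model* is a map $M:\Pi\to\Delta(\mathcal O)$. The true model $M^\star$ lies in a class $\mathcal M$. In episode $t\in[T]$ the learner commits to a *policy* $p_t\in\Delta(\Pi)$, draws $\pi_t\sim p_t$ and observes $o_t\sim M^\star(\pi_t)$.

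Known maps $r:\mathcal O\to[0,1]^m$ and $c:\mathcal O\to[0,1]^n$ read the rewards and costs from the outcome. Put $d=m+n$ and $z=(r,\mathbf 1-c)$. We write $r_M(p),c_M(p),z_M(p)$ for the means under $p$, with subscript $\star$ when $M=M^\star$. Taking outcomes to be trajectories covers fully and partially observed MDPs, with cumulative or stepwise constraints. We fix $\delta\in(0,1)$ and set $\iota=\ln(8dT/\delta)$. The notation $\tilde O$ hides polylogarithmic factors.

**Safe Policies.** Given thresholds $\tau\in[0,1]^n$, a policy $p$ is *safe* if $c_\star(p)\le\tau$. As in Li et al. (2026), the expectation includes the draw made at the start of the episode.

**Assumption 1.** The learner knows a policy $p^\dagger$ and a number $\zeta\in(0,1]$ with $c_\star(p^\dagger)\le\tau-\zeta\mathbf 1$.

**Performance Metric.** Call a function *admissible* if it is concave, nondecreasing and $1$-Lipschitz for $\|\cdot\|_\infty$. The preference is an admissible $u:\mathbb R^m\to\mathbb R$, normalized so that $u(0)=0$. Define

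$$\mathrm{OPT}=\max_{p\text{ safe}}u(r_\star(p)),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\big[\mathrm{OPT}-u(r_\star(p_t))\big].$$

**Unconstrained Learnability.** For $w$ in the simplex $\Delta_d$, let $\mathrm{gap}_w(q)=\max_\pi\langle w,z_\star(\pi)-z_\star(q)\rangle$.

**Definition 2.** Let $C\ge1$. The class is *$C$-learnable* if for all $w\in\Delta_d$ and $B\le T$ some learner $\mathsf A(w,B)$, which may be unsafe, plays policies $q_1,\dots,q_B$ with $\mathbb E\sum_i\mathrm{gap}_w(q_i)\le\sqrt{CB}$ whenever $M^\star\in\mathcal M$. It is *$(C,K)$-learnable* if, in addition, these policies always form at most $K$ stretches on which the policy is constant.

Every $C$-learnable class is $(C,T)$-learnable. A slower rate $B^\alpha$ is covered by $C=T^{2\alpha-1}$.

**Definition 3.** A finite set $\mathcal N$ of models is an *$\omega$-net* if each $M\in\mathcal M$ has some $M'\in\mathcal N$ with $\chi^2(M(\pi)\|M'(\pi))\le\omega$ for all $\pi$. The associated *entropy* is $L=\ln|\mathcal N|+T\omega+2\ln(4/\delta)$.

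For a finite class, take $\mathcal N=\mathcal M$ and $\omega=0$.

## 3 Scalarization of Objectives and Constraints

For $y\in\mathbb R^d$, define the violation and the penalized utility

$$U(y)=\max_{j\in[n]}[1-y_{m+j}-\tau_j]^+,\qquad \Psi(y)=\tfrac12\big[\zeta\,u(y_1,\dots,y_m)-U(y)\big].$$

Then $\Psi$ is admissible and $|\Psi|\le1/2$ on $[0,1]^d$. Let $\Psi^\star=\max_q\Psi(z_\star(q))$ and $\Gamma(y)=\Psi^\star-\Psi(y)$.

A pair $(q,y)\in\Delta(\Pi)\times[0,1]^d$ is *valid* if $y\le z_\star(q)$. Convex combinations of valid pairs are valid. The *safe mixture* of a pair is $p=(1-\psi)q+\psi p^\dagger$, where $\psi=U(y)/(U(y)+\zeta)$.

**Proposition 4.** Under Assumption 1, $\Psi^\star=\zeta\,\mathrm{OPT}/2$. The safe mixture of a valid pair is safe and satisfies $\mathrm{OPT}-u(r_\star(p))\le2(1-\psi)\Gamma(y)/\zeta$.

We next compare $\Psi$ with linear objectives. Let $h^2(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}$ and $h_q^2(M,M')=\mathbb E_{\pi\sim q}h^2(M(\pi),M'(\pi))$. Recall that $h$ is a metric, $\mathrm{TV}\le\sqrt2\,h$ and $h^2\le\chi^2/2$. Every admissible $F$ on $\mathbb R^d$ therefore satisfies

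$$|F(z_M(q))-F(z_{M'}(q))|\le\sqrt{2h_q^2(M,M')}.\tag{1}$$

Write $F_M^\star=\max_qF(z_M(q))$. For $\gamma>0$ we use the following form of the decision-estimation coefficient:

$$\mathrm{dec}_\gamma(F)=\sup_{\bar M}\ \min_{q\in\Delta(\Pi)}\ \sup_{M\in\mathcal M}\big\{F^\star_M-F(z_{\bar M}(q))-\gamma h_q^2(M,\bar M)\big\}.\tag{2}$$

Here $\bar M$ ranges over all models. Taking $M=\bar M\in\mathcal M$ shows that (2) is nonnegative.

**Proposition 5.** Every admissible $F$ satisfies $\mathrm{dec}_\gamma(F)\le\sup_{w\in\Delta_d}\mathrm{dec}_\gamma(\langle w,\cdot\rangle)$.

In this sense the constrained problem is no harder to explore than its hardest linear scalarization, whatever the dimension.

## 4 Safe Multi-Objective RL in Any Model Class

Both algorithms collect data through one subroutine, and both halt after $T$ episodes.

**Subroutine** `SafeSample`$(q,y;q',y';\kappa)$

1. Let $p$ be the safe mixture of the pair $\kappa(q,y)+(1-\kappa)(q',y')$. Its components are $q$, $q'$ and $p^\dagger$.
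2. Execute $p$ repeatedly until the component drawn is $q$.
3. Return that episode's $(\pi,o)$. We call it a *sample* of $q$.

When $\kappa=1$ we write `SafeSample`$(q,y)$. The *lower confidence vector* of $N\ge1$ consecutive samples is $[\hat z-\sqrt{\iota/N}\,\mathbf 1]^+$, where $\hat z$ is their average of $z(o)$. For $N=0$ it is $0$.

The *median* of a distribution $\nu$ on $\mathcal N$ is a model $\bar M$, defined separately at each $\pi$. Let the *radius* of $P\in\Delta(\mathcal O)$ be the least $\rho$ with $\nu\{M:h(M(\pi),P)\le\rho\}>1/2$. Then $\bar M(\pi)$ is an element of $\{M(\pi):M\in\mathcal N\}$ of least radius.

**Algorithm 1** `LazySafe`$(\gamma)$

1. Let $\nu$ be uniform on $\mathcal N$.
2. Start a stretch. Set $\bar\nu=\nu$ and let $\bar M$ be its median. Let $q$ attain the minimum in (2) for $F=\Psi$ and this $\bar M$.
3. While $\chi^2(\nu\|\bar\nu)\le1/4$:
   - let $y$ be the lower confidence vector of the samples in this stretch;
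   - obtain $(\pi,o)$ from `SafeSample`$(q,y)$;
   - update $\nu(M)\propto\nu(M)\sqrt{M(o\mid\pi)}$.
4. Return to step 2.

**Theoretical Results.**

**Theorem 6 (Safety and regret of `LazySafe`).** Under Assumption 1, with probability at least $1-\delta$, every executed policy is safe and

$$\mathrm{Reg}(T)\le\frac{4\iota}{\zeta}\Big(T\,\mathrm{dec}_\gamma(\Psi)+33\gamma L+21\sqrt{\iota LT}\Big).$$

With $\gamma=\sqrt{\iota CT/L}$, the right side is $O(\iota^{3/2}\sqrt{CLT}/\zeta)$ under either of these conditions:

- **(a)** The class is $C$-learnable.
- **(b)** Every model in $\mathcal M$ satisfies Assumption 1. For each $B\le T$ there is a learner that, in every model, with probability at least $3/4$, is safe throughout and has $\mathrm{Reg}(B)\le\sqrt{CB}/\zeta$.

Part (a) transfers unconstrained guarantees to safe MORL. Part (b) shows that in each individual class, `LazySafe` matches any such safe guarantee up to $\tilde O(\sqrt L)$.

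For example, consider undercomplete $\alpha$-weakly revealing partially observed MDPs, with rewards and costs that are known functions of the observations. Liu et al. (2022) prove regret $\sqrt{CB}$ with $C$ polynomial in the problem sizes, $1/\alpha$ and $\ln T$. Rounding the parameters up to a fine grid and renormalizing gives a net with polynomial $L$. Theorem 6 then yields zero violation and $\tilde O(\sqrt T)$ regret, with logarithmic dependence on $m+n$.

## 5 Model-Free Safe Multi-Objective RL

`LazySafe` enumerates models. `CutSafe` uses only the learners $\mathsf A(w,B)$, and chooses $w$ by the ellipsoid method.

Let $D=d+1$ and $\mathcal G=\{g\in\mathbb R^d:g\ge0,\ \|g\|_1\le1\}$. Let $\mathcal A\subset\mathbb R^D$ be the compact convex set of affine functions $a(y)=b+\langle g,y\rangle$ with $g\in\mathcal G$, $b\le2$ and $a\ge\Psi$ on $[0,1]^d$. The algorithm stores a list $Y$ of pairs, with value $v(Y)=\max\{\Psi(y):(q,y)\in\mathrm{conv}\,Y\}$.

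A phase with accuracy $\epsilon$ uses the parameters

$$B=\Big\lceil\frac{16(C+\iota)}{\epsilon^2}\Big\rceil,\qquad W=\epsilon B+4\sqrt{\iota B\min\{K,B\}},$$

$$J_0=8D(D+1)\ln\frac{48D}{\epsilon},\qquad J=\lceil8J_0+8\iota\rceil.$$

It records its starting value $v$ and maintains an ellipsoid $E\subset\mathbb R^D$ with center $\bar a$. The *slack* and *width* of a vector $y$ are

$$s(y)=v+\epsilon-\bar a(y),\qquad\sigma(y)=\max_{a\in E}a(y)-\bar a(y)>0.$$

We say that $y$ *cuts* if $s(y)\le\sigma(y)/(2D)$. To *record* $(q,y)$ is to add it to $Y$ and replace $E$ by the smallest ellipsoid containing $\{a\in E:a(y)\le\bar a(y)+\sigma(y)/(2D)\}$.

**Algorithm 2** `CutSafe`

1. Set $Y=\{(p^\dagger,0)\}$ and $\epsilon=1/4$.
2. If $B>T$, execute the safe mixture of a pair attaining $v(Y)$ in all remaining episodes. Otherwise start a phase: set $v=v(Y)$ and let $E$ be the ball of radius $3$ about the origin.
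3. Repeat the following while $v(Y)<v+\epsilon/2$ and the phase has made fewer than $J$ runs.
   - If $\bar a\notin\mathcal A$, replace $E$ by the smallest ellipsoid containing a half of $E$ that contains $E\cap\mathcal A$.
   - Otherwise make a *run*. Start $\mathsf A(w,B)$ with $w$ proportional to the slope of $\bar a$ (any $w$ if the slope is $0$). For $i=1,\dots,B$:
     - Let $q_i$ be the learner's policy and $y_i$ the lower confidence vector of its current stretch.
     - If $y_i$ cuts, record $(q_i,y_i)$ and end the run.
     - If $s(y_1)+\dots+s(y_i)>W$, end the run.
     - Set $\kappa=1/(1+8Ds(y_i)/\epsilon)$. Choose $(q',y')\in\mathrm{conv}\,Y$ to maximize $\Psi(\kappa y_i+(1-\kappa)y')$.
     - Give the output of `SafeSample`$(q_i,y_i;q',y';\kappa)$ to the learner.
   - If a run took all $B$ samples, let $\bar q$ be its average policy and $\bar y$ the lower confidence vector of those samples. Record $(\bar q,\bar y)$ if $\bar y$ cuts.
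4. Replace $\epsilon$ by $7\epsilon/8$ and return to step 2.

**Theoretical Results.**

**Theorem 7 (Safety and regret of `CutSafe`).** Suppose Assumption 1 holds and the class is $(C,K)$-learnable. With probability at least $1-\delta$, every executed policy is safe and

$$\mathrm{Reg}(T)\le\tilde O\Big(\zeta^{-1}\min\Big\{d^{3/2}\sqrt{(C+\sqrt{CK})\,T},\ \ d\,C^{1/3}T^{2/3}\Big\}\Big).$$

The algorithm starts $\tilde O(d^2)$ learners. Apart from ellipsoid updates, it solves $\tilde O(T+d^2)$ convex programs with $\tilde O(d^2)$ variables each.

If $K=\tilde O(C)$, the unconstrained rate is preserved up to $\tilde O(d^{3/2}/\zeta)$. For example, consider horizon-$H$ MDPs with a realizable, complete value-function class of $D_\Delta$-type Bellman eluder dimension $d_E$ and log covering number $\beta$. Xiong et al. (2023) prove regret $\tilde O(H\sqrt{d_E\beta B})$ with $O(d_EH\ln B)$ switches, with high probability. Using failure probability $1/B$ and forbidding further switches gives Definition 2. So if every scalarization meets their assumptions, the safe regret is $\tilde O(d^{3/2}H\sqrt{d_E\beta T}/\zeta)$.

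## 6 Lower Bounds

Call a learner *safe on $\mathcal M$* if, in each model, all its policies are safe with probability at least $7/8$. In both theorems $\zeta\in(0,1/2]$, all models satisfy Assumption 1 with the same $p^\dagger$, and the implied constants are absolute.

**Theorem 8 (One constraint).** Let $K$ be an integer with $1\le C\le K\le C^{1/3}T^{2/3}$. There is a $(C,K+1)$-learnable class with $m=n=1$ and $\ln|\mathcal M|=O(K\ln 2T)$ on which every safe learner has, in some model,

$$\mathbb E\,\mathrm{Reg}(T)=\Omega\big(\min\{T,\ (CK)^{1/4}\sqrt T/\zeta\}\big).$$

**Theorem 9 (Many constraints).** Let $\ell\ge1$ be an integer, $C\ge1$ and $T\ge C\ell^3$. There is a $(C,2)$-learnable class with $m=1$, $n=\ell+1$ and $\ln|\mathcal M|=\ell\ln(17T)$ on which every safe learner has, in some model,

$$\mathbb E\,\mathrm{Reg}(T)=\Omega\big(\min\{T,\ \sqrt{C\ell T}/\zeta\}\big).$$

Theorem 9 matches Theorem 6(a). For fixed $d$, Theorem 7 is matched by Theorem 9 with $\ell=1$ when $K\le C$, and by Theorem 8 for larger $K$.

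The case $C=1$, $\zeta=1/2$, $K=T^{2/3}$ of Theorem 8 gives regret $\Omega(T^{2/3})$. In that class, a learner allowed two unsafe episodes in expectation has regret $O(\sqrt T)$. The class also has only $\mathrm{poly}(T)$ distinct mean reward and cost functions. Their entropy therefore cannot replace $L$ in Theorem 6.

## 7 Extensions

Let $Q\ge\iota$ be such that the chosen algorithm's regret bound is at most $\sqrt{Qt}/\zeta$ for every horizon $t\le T$. We may take $Q=\tilde O(CL)$ or $Q=\tilde O(d^3(C+\sqrt{CK}))$.

### 7.1 Smooth Tchebycheff Scalarization

Li et al. (2026) traverse the safe Pareto front by minimizing

$$\mathrm{STCH}(p)=\mu\ln\sum_i\exp\big(\lambda_i(V_i^*+\iota_0-r_{\star,i}(p))/\mu\big)$$

over safe $p$. Here $\lambda\in\Delta_m$, $\mu,\iota_0>0$, and $V_i^*$ is the unknown safe optimum of objective $i$.

**Corollary 10.** Under the assumptions of Theorem 6(a) or 7, with probability at least $1-(2m+1)\delta$, one can use $(m+1)T$ episodes, all safe, to find a safe policy whose STCH value is within $5\sqrt{Q/T}/\zeta$ of the minimum.

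For comparison, take a tabular MDP with $S$ states, $A$ actions and horizon $H$. The learner of Z. Zhang et al. (2024) has regret $\tilde O(\sqrt{SAH^3B})$ for all $B$ and makes $\tilde O(SAH)$ switches. After dividing returns by $H$, we have $C,K=\tilde O(SAH)$. In the original units our gap is $\tilde O(d^{3/2}\zeta^{-1}\sqrt{SAH^3/T})$. The leading term in Li et al. (2026) is $\tilde O(\zeta^{-2}\sqrt{S^3AH^6/T})$.

### 7.2 Unknown Safe Policy

**Corollary 11.** In Theorem 6(a) or 7, replace Assumption 1 by the condition that the unknown margin $\varrho=\max_p\min_j(\tau_j-c_{\star,j}(p))$ is positive. With probability $1-O(\delta\ln2T)$, one can achieve regret $O(\sqrt{QT}/\varrho)$ with at most $100Q/\varrho^2$ unsafe episodes.

## 8 Theoretical Analysis

We outline the arguments here. The appendices contain the complete proofs.

### 8.1 Proof Sketch of Theorem 6

Running a scalar learner on a reference model bounds the coefficient of each linear objective (Lemma 13). Proposition 5 passes this bound to $\Psi$. Two supermartingales show that the median has total squared Hellinger error $O(L)$ and changes $O(L)$ times (Lemma 14). Certifying a stretch of $N$ samples costs $\tilde O(\sqrt N/\zeta)$, so all stretches together cost $\tilde O(\sqrt{LT}/\zeta)$.

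### 8.2 Proof Sketch of Theorem 7

A proposed policy either shrinks the ellipsoid or can be offset by stored policies (Lemmas 15 and 16). In the second case, one sample costs regret $\tilde O((\epsilon+ds)/\zeta)$, where $s$ is the slack. The slacks are bounded by the scalar learner's regret plus the certification error. While the stored policies are suboptimal, each successful run shrinks the ellipsoid.

### 8.3 Proof Sketch of Theorems 8 and 9

For Theorem 8, the optimal policy lies at the end of a chain of $K$ policies, one of which may be slightly too costly. A safe learner must hedge at every link. For Theorem 9, the constraints force the learner to solve $\ell$ separate problems, while a linear scalarization needs only one.

## 9 Conclusion

Given a strictly safe policy, unconstrained learnability implies learnability with zero violation. The $\sqrt T$ rate survives if the class has small entropy or its learners switch rarely. Otherwise the rate can be $T^{2/3}$.

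Our lower bounds are worst-case over classes, and two gaps remain. For one constraint, the exponent of $L$ lies between $1/4$ and $1/2$. In the $\sqrt T$ bound of Theorem 7, the exponent of $d$ lies between $1/2$ and $3/2$. We have not treated preference-free exploration.

## Appendix A. Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Write $U=U(y)$. For each $j$,

$$c_{\star,j}(p)-\tau_j\le(1-\psi)U-\psi\zeta=0,$$

so $p$ is safe. The function $u$ is concave, nondecreasing and $[0,1]$-valued on the unit cube. Also $\psi=(1-\psi)U/\zeta$. Hence

$$0\le\mathrm{OPT}-u(r_\star(p))\le(1-\psi)\big(\mathrm{OPT}-u(y_{1:m})\big)+\psi=\frac{2(1-\psi)}\zeta\Big(\frac\zeta2\mathrm{OPT}-\Psi(y)\Big).$$

Taking $y=z_\star(q)$ gives $\Psi^\star\le\zeta\,\mathrm{OPT}/2$. An optimal safe policy attains equality. ∎

**Proof of Proposition 5.** Let $\Delta\ge0$ be the right side and fix $\bar M$. For $g\in\mathcal G$, let $\mathcal Q(g)$ be the set of $q$ with

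$$\langle g,z_M(\pi)-z_{\bar M}(q)\rangle\le\Delta+\gamma h_q^2(M,\bar M)\quad\text{for all }M\in\mathcal M,\ \pi\in\Pi.$$

These inequalities are affine in $q$ and continuous in $(q,g)$. So $\mathcal Q$ has convex values and a closed graph. Write $g=sw$ with $s\in[0,1]$ and $w\in\Delta_d$. The minimizer in (2) for $\langle w,\cdot\rangle$ lies in $\mathcal Q(w)$. It also lies in $\mathcal Q(g)$, because the right sides are nonnegative.

The superdifferential $\partial F$ has a closed graph and nonempty convex values. These lie in $\mathcal G$ because $F$ is admissible. Kakutani's theorem, applied to $(q,g)\mapsto\mathcal Q(g)\times\partial F(z_{\bar M}(q))$, gives $q\in\mathcal Q(g)$ with $g\in\partial F(z_{\bar M}(q))$. For every $M\in\mathcal M$ and every $p$,

$$F(z_M(p))-F(z_{\bar M}(q))\le\langle g,z_M(p)-z_{\bar M}(q)\rangle\le\Delta+\gamma h_q^2(M,\bar M).$$

Maximizing over $p$ proves the claim. ∎

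## Appendix B. Safety of Both Algorithms

**Lemma 12.** Under Assumption 1, there is an event $\mathcal E$ of probability at least $1-\delta/4$ on which the following hold for either algorithm.

- **(a)** All pairs formed are valid and all executed policies are safe. A lower confidence vector $y$ built from $N$ samples with average policy $q$ has $\|z_\star(q)-y\|_\infty\le2\sqrt{\iota/\max\{1,N\}}$.
- **(b)** Over at most $B$ consecutive steps forming at most $K$ stretches, these errors sum to at most $4\sqrt{\iota KB}$.
- **(c)** Each call of `SafeSample` incurs regret at most $4\iota\,\Gamma(\kappa y+(1-\kappa)y')/(\kappa\zeta)$.

**Proof.** Index the samples in order. Given the past, a sample of $q$ has $\mathbb E\,z(o)=z_\star(q)$. Pad the sequence of differences with zeros to length $T$. By the Azuma–Hoeffding inequality, every interval of $N$ samples has average deviation at most $\sqrt{\iota/N}$ in every coordinate, except with probability $2dT^2e^{-2\iota}\le\delta/8$. With Proposition 4, this gives (a).

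Part (b) follows from $\sum_{k=0}^{N-1}\max\{1,k\}^{-1/2}\le2\sqrt N$ and the Cauchy–Schwarz inequality.

The length of a call is geometric with parameter $\kappa(1-\psi)$. It exceeds $2\iota/(\kappa(1-\psi))$ with probability at most $e^{-\iota}$. There are at most $T$ calls, and $Te^{-\iota}\le\delta/8$. Multiplying this length by the bound of Proposition 4 gives (c). ∎

## Appendix C. Proof of Theorem 6

### C.1 Lemmas

**Lemma 13.** Let $F$ be admissible and $C\ge1$. Suppose that for each $B\le T$ some learner satisfies $\sum_{t\le B}[F_M^\star-F(z_M(p_t))]\le4\sqrt{CB}$ with probability at least $3/4$ in every $M\in\mathcal M$. Then

$$\mathrm{dec}_\gamma(F)\le\max\big\{10\sqrt{C/T},\ 3584\,C\ln T/\gamma\big\}.$$

**Proof.** Fix $\bar M$. Put $\alpha_M=F_M^\star-F_{\bar M}^\star\le1$ and $G(q)=F^\star_{\bar M}-F(z_{\bar M}(q))\in[0,1]$. The expression in (2) is convex and continuous in $q$, and $\Delta(\Pi)$ is compact. By the minimax theorem it suffices to bound

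$$\Delta=\min_q\{\alpha+G(q)-\gamma I(q)\}$$

for each finitely supported prior $\mu$ on $\mathcal M$, where $\alpha=\mathbb E_\mu\alpha_M$ and $I(q)=\mathbb E_\mu h_q^2(M,\bar M)$. Choosing $q$ with $G(q)=0$ gives $\Delta\le\alpha$. We may assume $\Delta\ge10\sqrt{C/T}$. Then $\gamma I(q)\le\alpha+G(q)$ for all $q$.

Fix $x\in[\alpha/2,1]$ and let $B=\lceil25C/x^2\rceil\le T$. Run the learner with horizon $B$. Let $t_0\le B$ be the first time at which $\sum_{t\le t_0}(x+G(p_t))\ge xB$. That sum is at most $xB+2\le28C/x$. Since $\alpha\le2x$, on every path

$$\sum_{t\le t_0}I(p_t)\le\frac{56C}{\gamma x}.\tag{3}$$

Take $M$ with $\alpha_M\ge x$. Let $A_M$ be the event that $\sum_{t\le t_0}h^2_{p_t}(M,\bar M)\le1/32$. On $A_M$, (1) and Cauchy–Schwarz show that the regret in $M$ is at least $xB-\sqrt B/4>4\sqrt{CB}$. Hence $\mathbb P_M(A_M)\le1/4$.

We transfer this bound to $\bar M$. Condition on the learner's internal randomness. Consider a hybrid environment that answers round $t$ with $M$ if $\sum_{t'\le t}h^2_{p_{t'}}(M,\bar M)\le1/32$, and with $\bar M$ otherwise. It gives $A_M$ the same probability as $M$ does. Along every path, its conditional squared Hellinger distances from $\bar M$ sum to at most $1/32$. Backward induction with $(1-e)(1-e')\ge1-e-e'$ shows that the two transcript laws have Hellinger affinity at least $31/32$. Their total variation distance is thus at most $1/4$, and $\mathbb P_{\bar M}(A_M)\le1/2$.

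It follows that $\mathbb E_{\bar M}\sum_{t\le t_0}h^2_{p_t}(M,\bar M)\ge1/64$. Averaging over $\mu$ and using (3) gives $\mu(\alpha_M\ge x)\le3584C/(\gamma x)$. Therefore

$$\alpha\le\frac\alpha2+\int_{\alpha/2}^1\mu(\alpha_M\ge x)\,dx\le\frac\alpha2+\frac{3584C}\gamma\ln\frac2\alpha.$$

Since $2/\alpha\le\sqrt T$, the claim follows. ∎

**Lemma 14.** Suppose the samples in Algorithm 1 are generated by a model $M^\circ\in\mathcal N$. Let $q_i$ and $\bar M_i$ be the policy and median in use at sample $i$. Let $\beta\in(0,1)$ and $\Lambda=\ln(|\mathcal N|/\beta)$. Each of the following holds with probability at least $1-\beta$.

- **(a)** $\sum_ih^2_{q_i}(\bar M_i,M^\circ)\le16\Lambda$.
- **(b)** At most $9\Lambda$ stretches are completed.

**Proof.** Let $\nu_i$ be the weights after $i$ samples. Define

$$\xi_i(M)=\frac{M(o_i\mid\pi_i)}{M^\circ(o_i\mid\pi_i)},\qquad X_i=\sum_{M\in\mathcal N}\prod_{k\le i}\sqrt{\xi_k(M)}.$$

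Then $X_0=|\mathcal N|$ and $X_i\ge1$, and $\nu_i(M)$ is the summand for $M$ divided by $X_i$.

(a) Let $e_i=\mathbb E_{M\sim\nu_{i-1}}h^2_{q_i}(M,M^\circ)$. The conditional mean of $X_i/X_{i-1}$ is $1-e_i$. So $X_i\exp(\sum_{k\le i}e_k)$ is a nonnegative supermartingale. Ville's inequality gives $\sum_ie_i\le\Lambda$ with probability at least $1-\beta$.

Fix $i$ and $\pi$, and let $\rho$ be the radius of $M^\circ(\pi)$ under the current $\bar\nu$. The median has radius at most $\rho$, and two sets of mass above $1/2$ intersect. Hence $h(\bar M_i(\pi),M^\circ(\pi))\le2\rho$.

By minimality of $\rho$, the set $\{M:h(M(\pi),M^\circ(\pi))\ge\rho\}$ has $\bar\nu$-mass at least $1/2$. Its $\nu_{i-1}$-mass is at least $1/4$, because $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le1/4$. Thus

$$h^2(\bar M_i(\pi),M^\circ(\pi))\le4\rho^2\le16\,\mathbb E_{M\sim\nu_{i-1}}h^2(M(\pi),M^\circ(\pi)).$$

Averaging over $\pi\sim q_i$ and summing over $i$ proves (a).

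(b) For a stretch that starts after sample $j$, put $Z_{j,i}=\sum_M\nu_j(M)\prod_{j<k\le i}\xi_k(M)$. The update rule gives

$$1+\chi^2(\nu_i\|\nu_j)=\sum_M\frac{\nu_i(M)^2}{\nu_j(M)}=Z_{j,i}\frac{X_j^2}{X_i^2}.\tag{4}$$

Each $\xi_k(M)$ has conditional mean at most $1$. So the product of the factors $Z$ over the completed stretches and the current one is a nonnegative supermartingale starting at $1$. With probability at least $1-\beta$ it never exceeds $1/\beta$. Multiplying (4) over $k$ completed stretches then gives $(5/4)^k\le|\mathcal N|^2/\beta$. Hence $k\le9\Lambda$. ∎

### C.2 Proof of Theorem 6

The law of the sample sequence does not depend on the other episodes. Consider its first $T$ terms, continued past the horizon if necessary.

Let $M^\circ\in\mathcal N$ approximate $M^\star$ as in Definition 3. Under $M^\circ$, the likelihood ratio of $T$ samples has second moment at most $(1+\omega)^T$. By Cauchy–Schwarz, $\mathbb P_{M^\star}(A)\le(e^{T\omega}\mathbb P_{M^\circ}(A))^{1/2}$ for every event $A$ determined by them.

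Apply Lemma 14 with $\beta=(\delta/4)^2e^{-T\omega}$, so that $\Lambda=L$. Write $h_i^2=h^2_{q_i}(\bar M_i,M^\star)$. Under $M^\star$, with probability at least $1-\delta/2$, there are at most $10L$ stretches and

$$\sum_ih_i^2\le2\cdot16L+2\cdot T\omega/2\le33L.$$

Intersect this event with $\mathcal E$. Safety is Lemma 12(a). By the choice of $q_i$ and by (1),

$$\Gamma(y_i)\le\mathrm{dec}_\gamma(\Psi)+\gamma h_i^2+\sqrt{2h_i^2}+\|z_\star(q_i)-y_i\|_\infty.$$

By Cauchy–Schwarz and Lemma 12(b), the last two terms sum to at most $\sqrt{66LT}+4\sqrt{10\iota LT}\le21\sqrt{\iota LT}$. Lemma 12(c) now gives the first bound.

Under (a), Markov's inequality verifies the hypothesis of Lemma 13 for each $\langle w,\cdot\rangle$. Proposition 5 then gives the same conclusion for $\Psi$. Under (b), Proposition 4 shows that the $\Psi$-regret of safe policies equals $\zeta\,\mathrm{Reg}/2$, so Lemma 13 applies to $\Psi$ directly. Substituting $\gamma$ completes the proof. ∎

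## Appendix D. Proof of Theorem 7

### D.1 Lemmas

The set $\mathcal A$ lies in the ball of radius $3$. It contains $[1,2]\times\mathcal G$, which has volume $1/d!$. Its members take values in $[-1,3]$ on the unit cube.

Taking supergradients shows that $\Psi(y)=\min_{a\in\mathcal A}a(y)$ on the cube. Let $f(a)=\max_{(q,y)\in Y}a(y)$, and let $a_0$ minimize $f$ over $\mathcal A$. The minimax theorem gives $f(a_0)=v(Y)$.

Throughout a phase, $E$ contains $\mathcal K=\{a\in\mathcal A:f(a)\le v+\epsilon\}$, since neither kind of update removes a point of the current $\mathcal K$.

**Lemma 15.** As long as $v(Y)<v+\epsilon/2$, the phase has updated $E$ at most $J_0$ times.

**Proof.** Consider an ellipsoid in $\mathbb R^D$ cut by a half-space that extends beyond its center by at most $1/(2D)$ of its width. The smallest ellipsoid containing the remaining part has volume ratio at most

$$\Big(\frac{D^2-1/4}{D^2-1}\Big)^{(D-1)/2}\frac{D+1/2}{D+1}\le e^{-1/(8(D+1))}$$

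(Bland et al., 1981). The initial volume is at most $6^D$. By convexity of $f$, the set $\mathcal K$ contains $a_0+\frac\epsilon8(\mathcal A-a_0)$, whose volume is at least $(\epsilon/8D)^D$. Comparing volumes proves the claim. ∎

**Lemma 16.** Suppose $v(Y)<v+\epsilon/2$ and $y\in[0,1]^d$ does not cut. Let $\kappa=1/(1+8Ds(y)/\epsilon)$. Then some $(q',y')\in\mathrm{conv}\,Y$ satisfies $\Psi(\kappa y+(1-\kappa)y')\ge v-\epsilon$.

**Proof.** By the minimax theorem, it suffices to show that $\kappa a(y)+(1-\kappa)f(a)\ge v-\epsilon$ for every $a\in\mathcal A$. Define $t$ by $f(a)-(v-\epsilon)=t\epsilon/2$. Since $f(a)\ge f(a_0)\ge v$, we have $t\ge2$. The point $a_1=a_0+(a-a_0)/t$ satisfies

$$f(a_1)\le f(a_0)+\frac{f(a)-f(a_0)}t\le v+\epsilon.$$

So $a_0,a_1\in\mathcal K\subseteq E$. Using $0<\sigma(y)<2Ds(y)$, we obtain

$$a(y)=t\,a_1(y)-(t-1)a_0(y)\ge\bar a(y)-(2t-1)\sigma(y)\ge v-\epsilon-4Dt\,s(y).$$

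The claim follows because $\kappa\cdot4Dt\,s(y)=(1-\kappa)t\epsilon/2$. ∎

### D.2 Proof of Theorem 7

For the analysis, extend each run to $B$ steps with fresh samples. Call it *good* if $\sum_i\mathrm{gap}_w(q_i)\le2\sqrt{CB}$. By Markov's inequality, a run is good with conditional probability at least $1/2$. By Azuma–Hoeffding, a phase makes $J$ runs with fewer than $J/4$ good ones with probability at most $e^{-J/8}\le e^{-\iota}$. There are at most $T$ phases. We exclude these events and work on $\mathcal E$, which gives safety.

**Progress.** We claim that $\Psi^\star-v(Y)\le4\epsilon$ at each visit to step 2. This holds initially. Since $v(Y)$ never decreases, the claim carries over from any phase with $\Psi^\star<v+2\epsilon$.

Suppose instead that $\Psi^\star\ge v+2\epsilon$. During a run $\bar a\in\mathcal A$, so $\max_\pi\bar a(z_\star(\pi))\ge\Psi^\star$. Every pair $(q,y)$ then satisfies

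$$s(y)\le-\epsilon+\mathrm{gap}_w(q)+\|z_\star(q)-y\|_\infty.\tag{5}$$

By (5), Lemma 12(b) and $2\sqrt{CB}\le\epsilon B$, a good run never exceeds the budget $W$. If it takes all $B$ samples, then (5) gives

$$s(\bar y)\le-\epsilon+2\sqrt{C/B}+2\sqrt{\iota/B}\le0,$$

so $\bar y$ cuts. Thus every good run updates $E$. Since $J/4>J_0$, Lemma 15 shows that the phase can end only with $v(Y)\ge v+\epsilon/2$. Then $\Psi^\star-v(Y)\le7\epsilon/2=4\cdot(7\epsilon/8)$, as claimed.

**Regret.** By Lemma 16, each combined pair passed to `SafeSample` has $\Gamma\le5\epsilon$. So each episode of the phase has regret at most $10\epsilon/\zeta$.

By Lemma 12(c), each call has regret at most $20\iota(\epsilon+8Ds(y_i))/\zeta$. The whole phase therefore has regret at most

$$\frac{20\iota J(\epsilon B+8DW)}\zeta=\tilde O\Big(\frac{d^3\varphi(\epsilon)}\zeta\Big),\qquad\varphi(\epsilon)=\min\Big\{\frac{C+\sqrt{CK}}\epsilon,\ \frac C{\epsilon^2}\Big\}.$$

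Once $B>T$, we have $\epsilon<4\sqrt{(C+\iota)/T}$. The remaining episodes then cost $\tilde O(\sqrt{CT}/\zeta)$ by Proposition 4.

Fix $\epsilon_0>0$. Use the per-phase bound when $\epsilon\ge\epsilon_0$ and the per-episode bound otherwise. The accuracies decrease geometrically, so

$$\mathrm{Reg}(T)\le\tilde O\big(\zeta^{-1}(d^3\varphi(\epsilon_0)+T\epsilon_0+\sqrt{CT})\big).$$

Optimizing $\epsilon_0$ gives the stated bound when $C\le T$. When $C>T$, it follows from $\mathrm{Reg}(T)\le T$.

Finally, there are $O(\ln2T)$ phases, each with $\tilde O(d^2)$ runs and updates. Separating $\bar a$ from $\mathcal A$ requires maximizing the concave function $\Psi-\bar a$ over the cube. All other optimizations are concave maximizations over $\mathrm{conv}\,Y$. ∎

## Appendix E. Proofs of Theorems 8 and 9

Both constructions have horizon one, so we call base policies *arms*. We take $u(r)=r$, and all thresholds equal $1/2$. The arm $\dagger$ has reward $0$ and all mean costs $1/2-\zeta$. The other arms are pairs $(k,x)$ with $x\in[17T]$, and they have reward $1$. In both classes $\mathrm{OPT}=1$, so $\mathrm{Reg}(T)=\sum_tp_t(\dagger)$.

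A model assigns a *key* $\theta_k\in[17T]$ to each $k$, and we write $e_k=(k,\theta_k)$. An outcome may *show* a key. A *guess* is a pull of $e_k$ while $\theta_k$ is unknown and has not been shown.

We draw the unknown keys independently and uniformly. Given the history and no earlier guess, a key not yet shown is uniform on its untried values. Hence

$$\mathbb P(\text{some guess occurs})\le\frac{T}{17T-T}=\frac1{16}.\tag{6}$$

### E.1 Proof of Theorem 8

Set

$$N=\frac{T\sqrt C}{K^{3/2}}\ge1,\qquad\epsilon=\frac18\sqrt{\frac C{KN}},\qquad\eta=\frac1{16\sqrt N}.$$

Let $k$ range over $[K+1]$, with $\theta_1=1$ known. For $k\le K$, each pull of the *link* $e_k$ independently shows $\theta_{k+1}$ with probability $1/N$.

Costs are Bernoulli. The *goal* $e_{K+1}$ has mean cost $1/2$. At most one link is a *trap*, with mean cost $1/2+\epsilon+\eta$. All other pairs have mean cost $1/2+\epsilon$. The class contains all choices of the keys and the trap.

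**Learnability.** For each $w$, either $\dagger$ or the goal is optimal, and both values are known. In the first case play $\dagger$. In the second, follow the links to the goal. This uses at most $K+1$ stretches and has expected regret at most

$$\epsilon\min\{B,KN\}+\eta\min\{B,N\}\le(\epsilon\sqrt{KN}+\eta\sqrt N)\sqrt B\le\sqrt{CB}.$$

**Lower bound.** Take random keys and no trap. Let $A$ be the event that the goal is pulled.

Suppose $\mathbb P(A)\le1/2$. A safe $p$ has $p(\dagger)\ge\frac\epsilon{\epsilon+\zeta}(1-p(e_{K+1}))$. Also $\mathbb E\,p_t(e_{K+1})\le\mathbb P(A)$. Allowing probability $1/8$ for unsafe play, we get

$$\mathbb E\,\mathrm{Reg}(T)\ge\frac38\cdot\frac{\epsilon T}{\epsilon+\zeta}.$$

Now suppose $\mathbb P(A)>1/2$. Let $k_t$ be the least $k\le K$ such that $\theta_{k+1}$ has not been shown before episode $t$, or $\infty$ if there is none. Let $R_k$ be the event that some $t$ has $k_t=k$ and $\eta\,p_t(e_k)>\zeta\,p_t(\dagger)$. Such a policy is unsafe when $e_k$ is the trap. So in that model $R_k$ has probability at most $1/8$.

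For fixed keys, $R_k$ is determined by the transcript up to the first showing of $\theta_{k+1}$. That transcript contains at most $N$ pulls of $e_k$ in expectation. The two possible mean costs of $e_k$ lie in $[1/2,11/16]$, so each pull contributes at most $5\eta^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, without a trap

$$\mathbb P(R_k)\le\frac18+\sqrt{\frac{5N\eta^2}2}\le\frac14.$$

If $A$ occurs without a guess, the keys are shown in order. By (6), with probability at least $1/2-1/16-1/4=3/16$, the key $\theta_{k+1}$ is shown in an episode with $k_t=k$ and $\eta\,p_t(e_k)\le\zeta\,p_t(\dagger)$. Episode $t$ shows this key with conditional probability $p_t(e_k)/N$. Hence

$$\frac3{16}\le\frac\zeta{\eta N}\,\mathbb E\sum_t\mathbf 1\{k_t=k\}\,p_t(\dagger).$$

Summing over $k$ gives $\mathbb E\,\mathrm{Reg}(T)\ge3K\sqrt N/(256\zeta)$. Since $8\epsilon T=K\sqrt N=(CK)^{1/4}\sqrt T$, the theorem follows in both cases. ∎

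For the remarks in Section 6, take $C=1$, $\zeta=1/2$ and $K=T^{2/3}$, so that $N=1$. Follow the links while giving $\dagger$ weight $\epsilon/(\epsilon+\zeta)$, then play the goal. This is unsafe only at the trap, for at most $1+2\epsilon<2$ episodes in expectation. Its expected regret is at most $2\epsilon K\le\sqrt T$. The mean functions depend only on which arms are the goal and the trap, so there are $\mathrm{poly}(T)$ of them.

### E.2 Proof of Theorem 9

Set $N=8T/\ell$ and $\epsilon=\sqrt{C/N}\le1/(2\ell)$. Let $k$ range over $[\ell]$. Each pull of an arm $(k,x)$ shows $\theta_k$ with probability $1/N$. Costs are deterministic:

$$c_0(k,x)=\tfrac12+\epsilon\mathbf 1\{x\ne\theta_k\},\qquad c_j(k,x)=\tfrac12+\tfrac12\big(\mathbf 1\{k=j\}-\tfrac1\ell\big)\quad(j\in[\ell]).$$

The uniform mixture of $e_1,\dots,e_\ell$ is safe, so $\mathrm{OPT}=1$.

**Learnability.** For each $w$, one of $\dagger,e_1,\dots,e_\ell$ is optimal, and their values are known. If it is $\dagger$, play $\dagger$. If it is $e_k$, pull $(k,1)$ until $\theta_k$ is shown and then pull $e_k$. The expected regret is at most $\epsilon\min\{B,N\}\le\sqrt{CB}$.

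**Lower bound.** Let $A_t$ be the event that $p_t$ is safe, no guess has occurred before $t$, and at most $\ell/2$ keys have been shown before $t$. The expected number of keys shown is at most $T/N=\ell/8$. By (6) and Markov's inequality,

$$\mathbb P(A_t)\ge1-\frac18-\frac1{16}-\frac14=\frac9{16}.$$

Write $\psi_t=p_t(\dagger)$, and let $\mu_t$ be the mass of $p_t$ on arms $e_k$ whose keys have not been shown. By (6), $\mathbb E[\mu_t\mathbf 1_{A_t}]\le1/16$.

On $A_t$, constraint $0$ limits the mass on pairs with a wrong key to $\zeta\psi_t/\epsilon$. Constraint $k$ limits the mass on $e_k$ to $1/\ell+2\zeta\psi_t$. Adding all masses gives

$$1\le\psi_t+\frac{\zeta\psi_t}\epsilon+\frac12+\ell\zeta\psi_t+\mu_t\le\Big(1+\frac{2\zeta}\epsilon\Big)\psi_t+\frac12+\mu_t.$$

Hence $\mathbb E\,\psi_t\ge\frac7{32}\cdot\frac\epsilon{\epsilon+2\zeta}$. Summing over $t$ and using $\epsilon T=\sqrt{C\ell T/8}$ completes the proof. ∎

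## Appendix F. Proofs for the Extensions

**Proof of Corollary 10.** For each $i$, run the algorithm for $T$ episodes with $u(r)=r_i$. Let $\hat V_i$ be the average observed reward $r_i$. Put $e=\sqrt{Q/T}/\zeta\ge\sqrt{\iota/T}$. Safety, the regret bound and Azuma–Hoeffding give $|\hat V_i-V_i^*|\le2e$.

Replacing each $V_i^*$ by $\hat V_i$ changes STCH by at most $2e$ everywhere. The negative of the resulting function of the reward vector is admissible. Run the algorithm once more with this utility, and output the average of its policies. The output is safe by linearity. By Jensen's inequality, its gap is at most $e+2\cdot2e=5e$. A union bound gives the stated probability. ∎

**Proof of Corollary 11.** As in Li et al. (2026), we first learn a strictly safe policy. Take the $1-c_j$ as objectives and the margin $\min_j(\tau_j-c_j)$ as the utility. Add one vacuous constraint with cost $0$ and threshold $1$, so that Assumption 1 holds with $\zeta=1$. Each scalarization of this problem is a constant plus an original scalarization scaled by at most $1$. So learnability is preserved.

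Run the algorithm on this problem with horizons $t=1,2,4,\dots$. For each horizon, put $e=\sqrt{Q/t}$. Let $\bar p$ be the average policy and $\hat\varrho$ the margin of the average observed cost. With the stated probability, for all these horizons the true margin of $\bar p$ lies in $[\varrho-e,\varrho]$ and is within $e$ of $\hat\varrho$.

Stop when $\hat\varrho\ge3e$. This happens once $\varrho\ge5e$, and hence within $100Q/\varrho^2$ episodes. At that point $\bar p$ has margin at least

$$\hat\varrho-e\ge\tfrac25(\hat\varrho+2e)\ge\tfrac25\varrho.$$

Now run the algorithm on the original problem with $p^\dagger=\bar p$ and $\zeta=\hat\varrho-e$. The first stage adds regret at most $\min\{T,100Q/\varrho^2\}\le10\sqrt{QT}/\varrho$. ∎

## References

- S. Amani, M. Alizadeh, C. Thrampoulidis (2019). Linear stochastic bandits under safety constraints. arXiv:1908.05814.
- D. Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
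- R. Bland, D. Goldfarb, M. Todd (1981). The ellipsoid method: a survey. *Operations Research.*
- A. Bura et al. (2022). DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. *NeurIPS.*
- F. Chen, S. Mei, Y. Bai (2022). Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu (2024). Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- D. Foster, N. Golowich, Y. Han (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215.
- M. Glasgow, A. Rakhlin (2023). Tight bounds for γ-regret via the decision-estimation coefficient. arXiv preprint.
- T. Kitamura et al. (2025). Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. arXiv:2502.10138.
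- C. Li, Y. Shu, S. Gao, S. Qiu, G. Jiang (2026). Safe multi-objective reinforcement learning: zero constraint violation and primal-averaging convergence. arXiv:2610.39409.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin (2022). When is partially observable reinforcement learning not scary? *COLT.*
- T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian (2021). Learning policies with zero or bounded constraint violation for constrained MDPs. arXiv:2106.02684.
- S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, R. Schapire (2019). Reinforcement learning with convex constraints. *NeurIPS.*
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- T. Ni, M. Kamgarpour (2026). Constrained meta reinforcement learning with provable test-time safety. arXiv:2601.21845.
- K. Pandit, S. Ganguly, A. Ghosh (2026). Cancellation-free constrained SquareCB for safe controller selection. arXiv:2611.21880.
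- K. Sridharan, S. W. W. Yoo (2024). Online learning with unknown constraints. arXiv:2403.04033.
- F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti (2025). Learning adversarial MDPs with stochastic hard constraints. arXiv:2403.03672.
- M. Wendl et al. (2026). Safe exploration via policy priors. arXiv:2601.19612.
- N. Xiong, Z. Wang, Z. Yang (2023). A general framework for sequential decision-making under adaptivity constraints. arXiv:2306.14468.
- K. Yu, D. Lee, W. Overman, D. Lee (2024). Improved regret bound for safe reinforcement learning via tighter cost pessimism and reward optimism. arXiv:2410.10158.
- T. Zhang (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*
- Z. Zhang, Y. Chen, J. Lee, S. Du (2024). Settling the sample complexity of online reinforcement learning. *COLT.*
- Q. Zuo, F. E. Stradi (2026). Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153.
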